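\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of continuity and uniqueness\\ for a differential game with exit costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players steer separate systems, each in its own domain, and the game ends when a domain is left, at a cost that depends on who leaves. Bagagiolo, Maggistro and Zoppello characterized the lower and upper values as the unique bounded continuous viscosity solutions of Dirichlet problems for Isaacs equations. We give a short proof in which continuity and uniqueness both follow from one comparison principle, proved with one penalization. We assume bounded data, Lipschitz dynamics and running cost, continuous exit costs that are ordered at the corners of the product domain, $C^1$ boundaries, and an inward and an outward control at each boundary point. The running cost need not be separated in the controls. The corner condition in the original statement needs a correction: we show by an example that the values can violate it, and we prove the form that holds. Uniqueness is proved with no condition at the corners, so it covers both formulations.

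\medskip\noindent
{\bf Keywords:} differential games, exit costs, Isaacs equations, viscosity solutions, comparison principle.
\end{abstract}

\section{Introduction}

Games with exit costs arise when the dynamics of the players switch according to a thermostatic rule, since between two switchings each player moves in a fixed region. With this application in mind, Bagagiolo, Maggistro and Zoppello studied such games in \cite{BMZ}, and they later applied the results to a hybrid game in \cite{BMZ2}. The purpose of this paper is to give a simpler proof of the main result of \cite{BMZ}, Theorem 7 in the numbering of the arXiv version.

The states of the two players solve
\begin{equation}\label{eq:system}
X'=f(X,\alpha),\quad X(0)=x\in\overline\Omega_X,\qquad\qquad
Y'=g(Y,\beta),\quad Y(0)=y\in\overline\Omega_Y .
\end{equation}
A discounted running cost $\ell$ accumulates until $X$ leaves $\overline\Omega_X$ or $Y$ leaves $\overline\Omega_Y$. Then $\psi_X$, $\psi_Y$ or $\psi_{XY}$ is paid, according to whether $X$, $Y$ or both have left. Player $X$ minimizes and player $Y$ maximizes. We call the points of $\partial\Omega_X\times\partial\Omega_Y$ \emph{corners}.

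We work under the regularity hypotheses of Section \ref{sec:game}, the ordering $\psi_Y\le\psi_{XY}\le\psi_X$ at the corners, and the existence of inward and outward controls on both boundaries. These are the hypotheses of \cite[Theorem 7]{BMZ}, except that the boundaries are only $C^1$ and the costs may have any sign. The result, Theorem \ref{thm:main}, has three parts:

\smallskip
a) the lower and upper values are continuous;

b) they solve Dirichlet problems for the Isaacs equations in the viscosity sense;

c) these problems have no other bounded continuous solution.
\smallskip

\noindent
We refer to Bardi-Capuzzo Dolcetta \cite{BCD} for background. The proofs below are self-contained.

\medskip\noindent
{\it Point a): Sections \ref{sec:control}, \ref{sec:values} and \ref{sec:uniqueness}.}

\noindent
In \cite{BMZ}, continuity is obtained by transferring strategies from one initial point to a nearby one, without anticipation and without causing an early exit. The existence of such a transfer is Assumption 2 there. It is checked, by adapting a construction of Soner \cite{Son}, for half-spaces and a running cost separated in the two controls, and is otherwise referred to Bettiol-Cardaliaguet-Quincampoix \cite{BCQ}. For the regularity of the values of state-constrained games see also Bettiol-Quincampoix-Vinter \cite{BQV}.

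We do not transfer strategies. We show that the upper semicontinuous envelope of a value is a subsolution and that the lower one is a supersolution, and we compare the two. This way of proving continuity is classical for exit-time problems, see Barles-Perthame \cite{BP1,BP2}.

\medskip\noindent
{\it Point b): Sections \ref{sec:isaacs} and \ref{sec:corner}.}

\noindent
The envelopes satisfy boundary inequalities in which a player on its own boundary uses only inward controls. Conditions of this kind are due to Ishii-Koike \cite{IK} for state-constrained control. They were used for games by Koike \cite{Koi} and by Bardi-Koike-Soravia \cite{BKS}, whose comparison theorem for pursuit-evasion games with state constraints is the closest precedent for our method.

One clause of the statement in \cite{BMZ} cannot be kept. The definition of solution given there requires the Isaacs inequalities, with \emph{all} controls allowed, at corners where $\psi_Y<u<\psi_X$. Example \ref{ex:corner} shows that the values can violate this clause, and that the problem may then have no solution at all. We prove that the clause holds once the appropriate player is restricted to inward controls. All the other conditions of \cite{BMZ} are proved unchanged.

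\medskip\noindent
{\it Point c): Section \ref{sec:uniqueness}.}

\noindent
The uniqueness proof in \cite{BMZ} uses three penalizations of Soner's type, chosen by a case analysis, to push maximum points away from parts of the boundary. That argument relies on continuity. We let the maximum points lie anywhere, and use the single explicit penalization of Lemma \ref{lem:theta}. Its gradient makes every non-inward control strictly worse than a fixed inward one. The restricted Hamiltonians then coincide with the full one, for both players at once, and the interior argument applies. This lemma and its use at the corners are the contribution of the present proof. Penalizations with a prescribed gradient direction are familiar from oblique derivative problems, see Dupuis-Ishii \cite{DI}.

\section{The game}\label{sec:game}

We make the following hypotheses throughout.
\begin{itemize}
\item $\Omega_X\subseteq\R^n$ and $\Omega_Y\subseteq\R^m$ are open, possibly unbounded, and have $C^1$ boundary. The control sets $A$ and $B$ are compact, and $\lambda>0$.
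\item $f:\R^n\times A\to\R^n$, $g:\R^m\times B\to\R^m$ and $\ell:\R^{n+m}\times A\times B\to\R$ are continuous, bounded by $M>0$, and $L$-Lipschitz in the state variables, uniformly in the controls.
\item With
\[
Q=\overline\Omega_X\times\overline\Omega_Y,\qquad
\Sigma_X=\partial\Omega_X\times\overline\Omega_Y,\qquad
\Sigma_Y=\overline\Omega_X\times\partial\Omega_Y,
\]
the functions $\psi_X$, $\psi_Y$, $\psi_{XY}$ are continuous and bounded by $M$ on the closed sets $\Sigma_X$, $\Sigma_Y$, $\Sigma_X\cap\Sigma_Y$ respectively, and
\begin{equation}\label{eq:order}
\psi_Y\le\psi_{XY}\le\psi_X\quad\text{on }\Sigma_X\cap\Sigma_Y .
\end{equation}
\end{itemize}

Let $\mathcal A$ and $\mathcal B$ be the sets of measurable controls from $[0,+\infty[$ to $A$ and to $B$. We write $z=(x,y)$, and $Z=(X,Y)$ for the solution of \eqref{eq:system}. Put
\[
\tau_X=\inf\{t\ge0: X(t)\notin\overline\Omega_X\},\qquad
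\tau_Y=\inf\{t\ge0: Y(t)\notin\overline\Omega_Y\},\qquad
\tau=\min\{\tau_X,\tau_Y\}.
\]
The cost is
\[
J(z,\alpha,\beta)=\int_0^\tau e^{-\lambda s}\ell(Z(s),\alpha(s),\beta(s))\,ds+e^{-\lambda\tau}\psi(Z(\tau)),
\]
where $\psi$ means $\psi_X$ if $\tau_X<\tau_Y$, $\psi_Y$ if $\tau_Y<\tau_X$, and $\psi_{XY}$ if $\tau_X=\tau_Y<+\infty$. The last term is zero if $\tau=+\infty$.

Following Elliott-Kalton \cite{EK}, a \emph{strategy} for $X$ is a map $\gamma:\mathcal B\to\mathcal A$ such that, for every $t$, controls that agree a.e.\ on $[0,t]$ have images that agree a.e.\ on $[0,t]$. Let $\Gamma$ be the set of these maps, and $\chi$ the analogous set for $Y$. The lower and upper values are
\[
\underline V(z)=\inf_{\gamma\in\Gamma}\sup_{\beta\in\mathcal B}J(z,\gamma[\beta],\beta),\qquad
\overline V(z)=\sup_{\xi\in\chi}\inf_{\alpha\in\mathcal A}J(z,\alpha,\xi[\alpha]).
\]
Both are bounded by $M+M/\lambda$.

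\section{Controllability and a penalization}\label{sec:control}

Let $\eta_X$ and $\eta_Y$ be the outer unit normals. The following is assumed from now on.

\medskip\noindent
{\it Assumption 1.} For each $x\in\partial\Omega_X$, the function $a\mapsto f(x,a)\cdot\eta_X(x)$ takes both a negative and a positive value. For each $y\in\partial\Omega_Y$, so does $b\mapsto g(y,b)\cdot\eta_Y(y)$.
\medskip

The sets of \emph{inward controls} are
\[
A(x)=\{a\in A: f(x,a)\cdot\eta_X(x)<0\}\ \text{ if }x\in\partial\Omega_X,\qquad A(x)=A\ \text{ if }x\in\Omega_X,
\]
and $B(y)$, defined in the same way. They are nonempty. We call a control \emph{outward} if the scalar product is positive.

When we work near a point $x_0\in\partial\Omega_X$, the letter $d$ denotes a $C^1$ function with $Dd(x_0)=-\eta_X(x_0)$ such that, locally, $\Omega_X=\{d>0\}$ and $\partial\Omega_X=\{d=0\}$. We use the same letter near a point of $\partial\Omega_Y$.

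\begin{Lemma}\label{lem:theta}
Let $x_0\in\overline\Omega_X$. There are a ball $U$ centered at $x_0$, a control $a_0\in A$, a constant $C$ and a smooth function $\Theta_X:\R^n\to\R$ such that
\begin{equation}\label{eq:growth}
\Theta_X(0)=1,\qquad \Theta_X(w)\ge |w|/C,\qquad |D\Theta_X(w)|\le C\qquad\text{for all }w,
\end{equation}
and, for all $x,x'\in U\cap\overline\Omega_X$ and $r>0$,
\begin{equation}\label{eq:gap}
\big(f(x,a)-f(x,a_0)\big)\cdot D\Theta_X\big(r(x-x')\big)\ge1\qquad\text{whenever }a\in A\setminus A(x).
\end{equation}
Likewise, for $y_0\in\overline\Omega_Y$ there are a ball, a control $b_0$ and a function $\Theta_Y$ with the same properties relative to $g$ and $B(\cdot)$.
\end{Lemma}

\begin{proof}
If $x_0\in\Omega_X$, take $U\subseteq\Omega_X$ and $\Theta_X(w)=\sqrt{1+|w|^2}$. Then \eqref{eq:gap} is void.

Otherwise let $\eta=\eta_X(x_0)$, choose $a_0\in A(x_0)$, and write $f(x_0,a_0)\cdot\eta=-2c<0$. With $K=(4M+2)/c$, define
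\[
\Theta_X(w)=R+K\,\eta\cdot w,\qquad R=\sqrt{1+|w|^2+K^2(\eta\cdot w)^2}.
\]
Then
\[
\Theta_X(w)=\frac{1+|w|^2}{R-K\,\eta\cdot w}\ge\frac{\sqrt{1+|w|^2}}{1+2K},\qquad
D\Theta_X(w)=\frac wR+K\Big(1+\frac{K\,\eta\cdot w}{R}\Big)\eta ,
\]
which gives \eqref{eq:growth} with $C=1+2K$.

If $a\notin A(x)$, then $x\in\partial\Omega_X$ and $f(x,a)\cdot\eta_X(x)\ge0$. Since $\eta_X$ and $f$ are continuous and $f$ is bounded, a small $U$ gives
\[
\big(f(x,a)-f(x,a_0)\big)\cdot\eta\ge c .
\]
Shrink $U$ so that also $|Dd+\eta|\le1/(2K)$ on $U$. By the mean value theorem,
\[
0\le d(x')-d(x)\le\eta\cdot(x-x')+\frac{|x-x'|}{2K}.
\]
Hence $K\,\eta\cdot w/R\ge-1/2$ for $w=r(x-x')$, and the left side of \eqref{eq:gap} is at least $Kc/2-2M=1$.
\end{proof}

\section{The value functions}\label{sec:values}

We treat $V=\underline V$; the upper value will follow by symmetry. Let $V^*$ and $V_*$ be the upper and lower semicontinuous envelopes of $V$ on $Q$. For $t>0$ put
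\[
J^t(z,\alpha,\beta)=
\begin{cases}
J(z,\alpha,\beta)&\text{if }\tau<t,\\[2pt]
\displaystyle\int_0^te^{-\lambda s}\ell(Z,\alpha,\beta)\,ds+e^{-\lambda t}V(Z(t))&\text{if }\tau\ge t.
\end{cases}
\]
We recall the usual proof of the Dynamic Programming Principle, which needs no regularity of $V$.

\begin{Lemma}\label{lem:dpp}
For $z\in Q$ and $t>0$, $V(z)=\inf_{\gamma\in\Gamma}\sup_{\beta\in\mathcal B}J^t(z,\gamma[\beta],\beta)$.
\end{Lemma}

\begin{proof}
Whether $\tau<t$, and the value of $J^t$, depend only on the controls on $[0,t]$. If $\tau\ge t$, then $J$ is obtained from $J^t$ by replacing $V(Z(t))$ with $J(Z(t),\alpha(t+\cdot),\beta(t+\cdot))$. Fix $\gamma\in\Gamma$ and $\eps>0$.

Follow $\gamma$ up to time $t$ and, if $\tau\ge t$, continue with an $\eps$-optimal strategy chosen for the point $Z(t)$. This is a strategy, and its cost against any $\beta$ is at most $J^t(z,\gamma[\beta],\beta)+\eps$. This proves ``$\le$''.

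Conversely, fix $\beta$ with $\tau\ge t$. Let $\beta\oplus\beta'$ equal $\beta$ before time $t$ and $\beta'(\cdot-t)$ afterwards. The map $\beta'\mapsto\gamma[\beta\oplus\beta'](t+\cdot)$ is a strategy, so some $\beta'$ yields at least $V(Z(t))-\eps$ against it from $Z(t)$. Thus $\sup_\beta J\ge\sup_\beta J^t-\eps$ for every $\gamma$, which proves ``$\ge$''.
\end{proof}

\begin{Lemma}\label{lem:exit}
$V^*\le\psi_X$ on $\Sigma_X$, and $V_*\ge\psi_Y$ on $\Sigma_Y$.
\end{Lemma}

\begin{proof}
Let $z_0\in\Sigma_X$, and let $X$ use a constant control $a$ that is outward at $x_0$. Near $x_0$ we have $f(x,a)\cdot Dd(x)\le-c<0$, so $\tau_X\le d(x)/c$. Hence $\tau\to0$ and $Z(\tau)\to z_0$ as $z\to z_0$, uniformly in $\beta$. An exit cost can be paid arbitrarily close to $z_0$ only if its closed domain contains $z_0$, and then its value at $z_0$ is at most $\psi_X(z_0)$, by \eqref{eq:order}. So $\limsup_{z\to z_0}\sup_\beta J(z,a,\beta)\le\psi_X(z_0)$.

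For $z_0\in\Sigma_Y$, a constant outward control $b$ gives in the same way $\liminf_{z\to z_0}\inf_\alpha J(z,\alpha,b)\ge\psi_Y(z_0)$.
\end{proof}

\section{The Isaacs equations and their boundary conditions}\label{sec:isaacs}

For $P=(p,q)\in\R^n\times\R^m$ let
\[
h(z,P,a,b)=-f(x,a)\cdot p-g(y,b)\cdot q-\ell(z,a,b),
\]
and define
\begin{align*}
UH(z,P)&=\min_{b\in B}\max_{a\in A}h, & LH(z,P)&=\max_{a\in A}\min_{b\in B}h,\\
H_X(z,P)&=\inf_{b\in B}\sup_{a\in A(x)}h, & H_Y(z,P)&=\inf_{b\in B(y)}\sup_{a\in A}h .
\end{align*}
Thus $H_X=UH$ off $\Sigma_X$, and $H_Y=UH$ off $\Sigma_Y$. The Dirichlet problem for the lower value is
\begin{equation}\label{eq:dirichlet}
\begin{cases}
\lambda u+UH(z,Du)=0&\text{in }\Omega_X\times\Omega_Y,\\
u=\psi_X&\text{on }\partial\Omega_X\times\Omega_Y,\\
u=\psi_Y&\text{on }\Omega_X\times\partial\Omega_Y,\\
u=\psi_X\ \text{or}\ u=\psi_Y&\text{on }\partial\Omega_X\times\partial\Omega_Y .
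\end{cases}
\end{equation}
Test functions $\varphi$ are $C^1$ near the point under consideration, and local extrema are relative to $Q$.

\begin{Definition}\label{def:visc}
A bounded continuous $u:Q\to\R$ is a \emph{subsolution of \eqref{eq:dirichlet} at $z\in Q$} if at least one of the following holds:
\begin{itemize}
\item $z\in\Sigma_X$ and $u(z)\le\psi_X(z)$;
\item $z\in\Sigma_Y$ and $u(z)\le\psi_Y(z)$;
\item $\lambda u(z)+UH(z,D\varphi(z))\le0$ whenever $u-\varphi$ has a local maximum at $z$.
\end{itemize}
A \emph{supersolution at $z$} is defined by reversing the three inequalities and using local minima. A \emph{viscosity solution} is both a subsolution and a supersolution at every $z\in Q$.
\end{Definition}

This is the usual viscosity reading of \eqref{eq:dirichlet}. It agrees with the definition in \cite{BMZ} except at corners where $\psi_Y<u<\psi_X$; see Section \ref{sec:corner}. Our comparison principle concerns the following notion, which makes sense for semicontinuous functions.

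\begin{Definition}\label{def:inward}
A bounded upper semicontinuous $u:Q\to\R$ is an \emph{inward subsolution} if
\begin{itemize}
\item[i)] $u\le\psi_X$ on $\Sigma_X$;
\item[ii)] $\lambda u(z)+H_X(z,D\varphi(z))\le0$ whenever $u-\varphi$ has a local maximum at $z$, unless $z\in\Sigma_Y$ and $u(z)\le\psi_Y(z)$.
\end{itemize}
A bounded lower semicontinuous $v:Q\to\R$ is an \emph{inward supersolution} if
\begin{itemize}
\item[i)] $v\ge\psi_Y$ on $\Sigma_Y$;
\item[ii)] $\lambda v(z)+H_Y(z,D\varphi(z))\ge0$ whenever $v-\varphi$ has a local minimum at $z$, unless $z\in\Sigma_X$ and $v(z)\ge\psi_X(z)$.
\end{itemize}
\end{Definition}

The next proof is the argument of Evans-Souganidis \cite{ES}, carried out with inward controls.

\begin{Proposition}\label{prop:envelopes}
$V^*$ is an inward subsolution and $V_*$ is an inward supersolution.
\end{Proposition}

\begin{proof}
Conditions i) are Lemma \ref{lem:exit}. For a test function $\varphi$, put $G(z,a,b)=\lambda\varphi(z)+h(z,D\varphi(z),a,b)$. Along any trajectory, the chain rule gives
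\begin{equation}\label{eq:chain}
\int_0^\sigma e^{-\lambda s}\ell(Z,\alpha,\beta)\,ds+e^{-\lambda\sigma}\varphi(Z(\sigma))
=\varphi(z)-\int_0^\sigma e^{-\lambda s}G(Z,\alpha,\beta)\,ds .
\end{equation}

{\it Subsolution.} Suppose that ii) fails at $z_0$ for some $\varphi$, normalized by $\varphi(z_0)=V^*(z_0)$. For small $\theta>0$, the open sets $\{b:G(z_0,a,b)>2\theta\}$, $a\in A(x_0)$, cover $B$. A finite subcover yields a Borel map $\hat a:B\to A(x_0)$, with finitely many values, such that $G(z_0,\hat a(b),b)>2\theta$. Decreasing $\theta$ if necessary, we find a closed ball $N$ centered at $z_0$ such that
\[
V\le\varphi\ \text{ and }\ G(\cdot,\hat a(b),b)\ge\theta\ \text{ on }N\cap Q\ \text{ for all }b,\qquad
\psi_Y\le\varphi-\theta\ \text{ on }N\cap\Sigma_Y .
\]
If $x_0\in\Omega_X$ we also take $N\subseteq\Omega_X\times\R^m$. If $x_0\in\partial\Omega_X$ we also require $f(x,\hat a(b))\cdot Dd(x)>0$ on $N$ for all $b$.

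Fix $t\in\,]0,1]$ so small that all trajectories starting near $z_0$ stay in $N$ up to time $t$. For such a starting point $z\in Q$, the strategy $\gamma[\beta]=\hat a\circ\beta$ gives $\tau_X\ge t$. So either $\tau\ge t$, or $Y$ alone exits before $t$ and $\psi_Y$ is paid. In both cases \eqref{eq:chain}, with $\sigma=\min\{\tau,t\}$, gives
\[
J^t(z,\gamma[\beta],\beta)\le\varphi(z)-\theta te^{-\lambda t}.
\]
By Lemma \ref{lem:dpp}, $V\le\varphi-\theta te^{-\lambda t}$ near $z_0$. This contradicts $V^*(z_0)=\varphi(z_0)$.

{\it Supersolution.} Suppose that ii) fails at $z_0$, with $\varphi(z_0)=V_*(z_0)$. Then there are $b\in B(y_0)$, $\theta>0$ and a ball $N$ centered at $z_0$ such that
\[
V\ge\varphi\ \text{ and }\ G(\cdot,a,b)\le-\theta\ \text{ on }N\cap Q\ \text{ for all }a,\qquad
\psi_X\ge\varphi+\theta\ \text{ on }N\cap\Sigma_X .
\]
As above, for a small fixed $t$ and all $z\in Q$ near $z_0$, the constant control $b$ gives $\tau_Y\ge t$. Then \eqref{eq:chain} gives $J^t(z,\alpha,b)\ge\varphi(z)+\theta te^{-\lambda t}$ for every $\alpha$. By Lemma \ref{lem:dpp}, this contradicts $V_*(z_0)=\varphi(z_0)$.
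\end{proof}

For continuous functions the two definitions are equivalent, and the corners can be ignored. The proof uses standard barrier arguments.

\begin{Proposition}\label{prop:equiv}
For a bounded continuous $u:Q\to\R$ the following are equivalent:
\begin{itemize}
\item[1)] $u$ is an inward subsolution;
\item[2)] $u$ is a subsolution of \eqref{eq:dirichlet} at every point of $Q$;
\item[3)] $u$ is a subsolution of \eqref{eq:dirichlet} at every point of $Q$ that is not a corner.
\end{itemize}
The same holds for supersolutions.
\end{Proposition}

\begin{proof}
Statement 1) implies 2), because $u\le\psi_X$ on $\Sigma_X$ and $H_X=UH$ elsewhere. Clearly 2) implies 3). Assume 3).

{\it Condition i).} By continuity it suffices to consider $z_0\in\partial\Omega_X\times\Omega_Y$. Suppose $u(z_0)>\psi_X(z_0)$, and let $a$ be outward at $x_0$. Take a closed ball $N$ of radius $r$ centered at $z_0$, disjoint from $\Sigma_Y$, such that $u>\psi_X$ on $N\cap\Sigma_X$ and $f(x,a)\cdot Dd(x)\le-c<0$ on $N$. Fix $k$ with $kr^2>2\sup|u|$, and for $s>0$ let
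\[
\varphi(z)=k|z-z_0|^2+s\,d(x).
\]
Since $d\ge0$ on $N\cap Q$, the maximum of $u-\varphi$ over $N\cap Q$ is attained in the open ball. At that point 3) gives
\[
0\ge\lambda u+UH(z,D\varphi)\ge\lambda u+\min_bh(z,D\varphi,a,b)\ge cs-C',
\]
with $C'$ independent of $s$. This is false for large $s$.

{\it Condition ii).} Let $u-\varphi$ have a local maximum at $z_0$, with $u(z_0)>\psi_Y(z_0)$ if $z_0\in\Sigma_Y$. Only the case $x_0\in\partial\Omega_X$ needs proof. Adding $|z-z_0|^2$ to $\varphi$, we may assume that $z_0$ is the only maximum point on $N\cap Q$, where $N$ is a closed ball centered at $z_0$ with $u>\psi_Y$ on $N\cap\Sigma_Y$.

For $\delta>0$ let $z_\delta$ maximize $u-\varphi-\delta/d(x)$ over $N\cap(\Omega_X\times\overline\Omega_Y)$. As $\delta\to0$, $\liminf(u-\varphi)(z_\delta)$ is at least the supremum of $u-\varphi$ over this set. By continuity that supremum is $(u-\varphi)(z_0)$, so $z_\delta\to z_0$. By 3) at $z_\delta$, there is $b_\delta\in B$ with
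\[
\lambda u(z_\delta)+h(z_\delta,D\varphi(z_\delta),a,b_\delta)
+\frac{\delta}{d(x_\delta)^2}\,f(x_\delta,a)\cdot Dd(x_\delta)\le0\qquad\text{for all }a\in A .
\]
Along a subsequence, $b_\delta\to b$. For each $a\in A(x_0)$ the last term is eventually positive, so $\lambda u(z_0)+h(z_0,D\varphi(z_0),a,b)\le0$. This proves ii).

{\it Supersolutions.} Again only the passage from 3) to 1) needs comment. For i), use the test function $-k|z-z_0|^2-s\,d(y)$ and an outward control $b$. This gives $0\le\lambda u+\max_ah(z,D\varphi,a,b)\le C'-cs$, which is false for large $s$. For ii), minimize $u-\varphi+\delta/d(y)$. The minimum points $z_\delta$ tend to $z_0$, and
\[
\lambda u(z_\delta)+\max_ah(z_\delta,D\varphi(z_\delta),a,b)
-\frac{\delta}{d(y_\delta)^2}\,g(y_\delta,b)\cdot Dd(y_\delta)\ge0\qquad\text{for all }b\in B .
\]
For $b\in B(y_0)$ the subtracted term is eventually positive. Drop it and let $\delta\to0$.
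\end{proof}

\section{Continuity and uniqueness}\label{sec:uniqueness}

\begin{Theorem}\label{thm:main}
Let the hypotheses of Section \ref{sec:game} and Assumption 1 hold.
\begin{itemize}
\item[a)] $\underline V$ is bounded and continuous on $Q$.
\item[b)] $\underline V$ is a viscosity solution of \eqref{eq:dirichlet} in the sense of Definition \ref{def:visc}. It is also an inward subsolution and supersolution. In particular $\psi_Y\le\underline V\le\psi_X$ at the corners, and at a corner where both inequalities are strict,
\begin{equation}\label{eq:cornerineq}
\begin{aligned}
\lambda\underline V+H_X(z,D\varphi)&\le0\quad\text{if $\underline V-\varphi$ has a local maximum there},\\
\lambda\underline V+H_Y(z,D\varphi)&\ge0\quad\text{if $\underline V-\varphi$ has a local minimum there}.
\end{aligned}
\end{equation}
\item[c)] If a bounded continuous $u:Q\to\R$ is a subsolution and a supersolution of \eqref{eq:dirichlet} at every point that is not a corner, then $u=\underline V$.
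\end{itemize}
The same holds for $\overline V$, with $LH$ in place of $UH$ and with the order of the infimum and the supremum exchanged in $H_X$ and $H_Y$.
\end{Theorem}

The theorem follows from the next comparison principle.

\begin{Proposition}\label{prop:comparison}
If $u$ is an inward subsolution and $v$ is an inward supersolution, then $u\le v$ on $Q$.
\end{Proposition}

\begin{proof}
Suppose $\sup(u-v)>0$, and let $\zeta(z)=\sqrt{1+|z|^2}$. Fix $\mu>0$ so small that the maximum $m_0$ of $u-v-\mu\zeta$ over $Q$ satisfies
\begin{equation}\label{eq:absurd}
\lambda m_0>2M\mu .
\end{equation}
Let $z_0=(x_0,y_0)$ be a maximum point, and put $\rho(z)=\mu\zeta(z)+|z-z_0|^2$. Take $\Theta_X,a_0$ and $\Theta_Y,b_0$ from Lemma \ref{lem:theta} at $x_0$ and $y_0$, with a common constant $C$. For $0<\eps<1$ consider
\[
\phi_\eps(z_1,z_2)=u(z_1)-v(z_2)-\rho(z_1)
-\eps\,\Theta_X\Big(\frac{x_1-x_2}{\eps^2}\Big)-\eps\,\Theta_Y\Big(\frac{y_2-y_1}{\eps^2}\Big).
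\]
This function is upper semicontinuous on $Q\times Q$ and tends to $-\infty$ at infinity. From now on $(z_1,z_2)$ denotes a maximum point, which depends on $\eps$.

\smallskip
1) {\it The maximum points converge.} From $\phi_\eps(z_1,z_2)\ge\phi_\eps(z_0,z_0)=m_0-2\eps$ and \eqref{eq:growth},
\[
|z_1-z_0|^2+\frac{|z_1-z_2|}{C\eps}\le u(z_1)-v(z_2)-\mu\zeta(z_1)-m_0+2\eps .
\]
The right side is bounded above, so $z_1$ stays bounded and $z_1-z_2\to0$ as $\eps\to0$. By semicontinuity and the definition of $m_0$, the right side then has upper limit at most $0$. Therefore
\begin{equation}\label{eq:limits}
z_1,z_2\to z_0,\qquad |z_1-z_2|/\eps\to0,\qquad u(z_1)-v(z_2)\ge m_0-2\eps .
\end{equation}

\smallskip
2) {\it The exceptions in Definition \ref{def:inward} do not occur.} If $z_1\in\Sigma_Y$ and $u(z_1)\le\psi_Y(z_1)$ along a sequence $\eps\to0$, then $z_0\in\Sigma_Y$ and
\[
\limsup u(z_1)\le\psi_Y(z_0)\le v(z_0)\le\liminf v(z_2).
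\]
If $z_2\in\Sigma_X$ and $v(z_2)\ge\psi_X(z_2)$ along a sequence, then $z_0\in\Sigma_X$ and
\[
\limsup u(z_1)\le u(z_0)\le\psi_X(z_0)\le\liminf v(z_2).
\]
Both contradict \eqref{eq:limits}. Freezing one variable of $\phi_\eps$ at a time, we thus get, for small $\eps$,
\begin{equation}\label{eq:two}
\lambda u(z_1)+H_X(z_1,P_1)\le0\le\lambda v(z_2)+H_Y(z_2,P_2),
\end{equation}
where
\[
P_2=\frac1\eps\left(D\Theta_X\Big(\frac{x_1-x_2}{\eps^2}\Big),\,-D\Theta_Y\Big(\frac{y_2-y_1}{\eps^2}\Big)\right),
\qquad P_1=P_2+D\rho(z_1).
\]

\smallskip
3) {\it Both Hamiltonians in \eqref{eq:two} equal $UH$.} Let $\eps$ be small. If $a\in A\setminus A(x_1)$, then \eqref{eq:gap} gives, for every $b\in B$,
\[
h(z_1,P_1,a_0,b)-h(z_1,P_1,a,b)\ge\frac1\eps-2M|D\rho(z_1)|-2M>0 .
\]
So, for every $b$, the maximum over $A$ is attained in $A(x_1)$, and $H_X(z_1,P_1)=UH(z_1,P_1)$. Similarly, if $b\in B\setminus B(y_2)$, then for every $a\in A$,
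\[
h(z_2,P_2,a,b)-h(z_2,P_2,a,b_0)\ge\frac1\eps-2M>0 .
\]
So the minimum over $B$ of $\max_ah$ is attained in $B(y_2)$, and $H_Y(z_2,P_2)=UH(z_2,P_2)$.

\smallskip
4) {\it Conclusion.} By the previous steps and the bounds on $f$, $g$ and $\ell$,
\[
\lambda(m_0-2\eps)\le UH(z_2,P_2)-UH(z_1,P_1)\le L|z_1-z_2|\,(1+|P_2|)+2M|D\rho(z_1)| .
\]
Here $|P_2|\le2C/\eps$ and $|D\rho(z_1)|\le\mu+2|z_1-z_0|$. Letting $\eps\to0$ and using \eqref{eq:limits}, we obtain $\lambda m_0\le2M\mu$. This contradicts \eqref{eq:absurd}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:envelopes} and \ref{prop:comparison} give $V^*\le V_*$. Hence $V=V^*=V_*$ is continuous, and it is an inward subsolution and supersolution. By Proposition \ref{prop:equiv} it is a viscosity solution. This proves a) and b). A function $u$ as in c) is an inward subsolution and supersolution by Proposition \ref{prop:equiv}, so Proposition \ref{prop:comparison} gives $u\le V\le u$.

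Finally, $-\overline V$ is the lower value of the game in which $Y$ minimizes, $X$ maximizes, and all costs change sign. That game satisfies our hypotheses, since \eqref{eq:order} reads $-\psi_X\le-\psi_{XY}\le-\psi_Y$. Its Hamiltonian is
\[
\min_{a\in A}\max_{b\in B}\{-f\cdot p-g\cdot q+\ell\}=-LH(z,-P),
\]
and the restricted Hamiltonians transform in the same way. The substitution $u\mapsto-u$ gives the statements for $\overline V$.
\end{proof}

\begin{Remark}
The dependence of $\ell$ on the two controls plays no role, because in step 3) any change in $\ell$ is dominated by $1/\eps$. The decoupling of the dynamics is what makes the gain $1/\eps$ of each player independent of the opponent's control. If $UH=LH$, then part c) gives $\underline V=\overline V$, so the game has a value.
\end{Remark}

\section{On the condition at the corners}\label{sec:corner}

In \cite[Section 5]{BMZ}, the subsolution inequality for $UH$ is required at a corner when $\psi_X\ne u>\psi_Y$, and the supersolution inequality when $\psi_Y\ne u<\psi_X$. Compared with Definition \ref{def:visc}, this adds exactly one requirement: that \eqref{eq:cornerineq} hold with $UH$ in place of $H_X$ and $H_Y$ at corners where $\psi_Y<u<\psi_X$. The values need not satisfy it.

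\begin{Example}\label{ex:corner}
Let $\Omega_X=\Omega_Y=\,]0,+\infty[$, $A=B=[-1,1]$, $f(x,a)=a$, $g(y,b)=b$, and
\[
\lambda=1,\qquad\ell\equiv1,\qquad\psi_Y\equiv0,\qquad\psi_{XY}\equiv1,\qquad\psi_X\equiv2 .
\]
All the hypotheses of \cite[Theorem 7]{BMZ} hold. If $X$ stands still, then $J=1-e^{-\tau}\le1$. If $Y$ stands still, then $J=1+e^{-\tau}\ge1$. Hence $\underline V=\overline V\equiv1$, which lies strictly between $\psi_Y$ and $\psi_X$ at the corner $(0,0)$.

For $\varphi(x,y)=x$, the function $\underline V-\varphi$ has a maximum over $Q$ at $(0,0)$. But $UH=LH=|p|-|q|-1$, so
\[
\lambda\underline V(0,0)+UH\big((0,0),D\varphi(0,0)\big)=1>0 .
\]
Thus $\underline V$ violates the additional requirement. By Theorem \ref{thm:main} c), no bounded continuous function solves this problem in the sense of \cite{BMZ}.
\end{Example}

The maximum in $UH$ is attained here by the outward control $a=-1$. That control ends the game at once, so dynamic programming gives no differential inequality for it.

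Theorem \ref{thm:main} therefore contains everything in \cite[Theorem 7]{BMZ} that is true under the printed definition. The values are always continuous. Whenever one of the two problems has a bounded continuous solution in the printed sense, that solution is the corresponding value and is unique. Such a solution exists, for instance, if the value equals $\psi_X$ or $\psi_Y$ at each corner, as happens when $\psi_X=\psi_Y$ there. In general the additional requirement has to be dropped or replaced by \eqref{eq:cornerineq}, and with either choice the values are the unique bounded continuous solutions.

\end{document}
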